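# Fourth-Order Accuracy of Smoothed and Iterated Bootstrap Confidence Regions: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Polansky (2013) found a bandwidth matrix for which the smoothed bootstrap percentile ellipsoid for a mean vector has coverage error $O(n^{-2})$. We derive this theorem, under its original assumptions, from a single lemma about ellipsoids whose shape depends on sample means. The lemma is proved by Fourier inversion and applied twice, once to the sample and once to the resample. No Edgeworth theorem is quoted. The resulting coverage formula also handles the estimated bandwidth and the analytical adjustment of the nominal level, and it extends to smooth functions of a mean vector.

**Keywords:** Bandwidth Matrix, Bootstrap Percentile Method, Cramér's Condition, Fourier Inversion, Iterated Bootstrap Method, Smooth Function Model.

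## 1 Introduction

The percentile method of Efron (1979) is easy to apply, but its symmetric intervals have coverage error of order $n^{-1}$. Studentization reduces the error to $O(n^{-2})$ (Hall, 1988). Other remedies calibrate the nominal level (Hall, 1986; Beran, 1987; Loh, 1987) or smooth the resampling distribution (Polansky and Schucany, 1997; Polansky, 2001). Ghosh and Polansky (2013), cited below as GP, carried both remedies over to ellipsoidal regions. Their main result, Theorem 2.2 below, gives a bandwidth matrix that makes the percentile ellipsoid fourth-order accurate.

The argument of GP starts from Edgeworth theory for standardized, studentized and resampled means. Four lemmas, proved in a supplement, expand two distribution functions, invert the expansions, and compare the smoothed and unsmoothed radii. The inverse of the smoothed covariance matrix is then expanded. Finally, a perturbation of size $O_p(n^{-3/2})$ is discarded at a cost of $O(n^{-2})$, a step that needs more than a bound in probability.

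We replace this chain by one lemma. The coverage event says that the normalized sample mean lies in a centered ellipsoid whose shape depends on sample moments. The indicator of this event is smooth in those moments and even in the mean. Smoothness confines its Fourier transform to frequencies that Cramér's condition controls, and evenness removes the terms of orders $n^{-1/2}$ and $n^{-3/2}$. Consequently, a smooth random correction of order $n^{-1}$ may be replaced by its population value. The bandwidth and the bootstrap quantile each contribute a correction of this kind, up to a remainder that the same lemma absorbs.

The individual devices are classical. The parity argument is that of Hall (1988) and Barndorff-Nielsen and Hall (1988). For smoothing and the expansion of characteristic functions see Bhattacharya and Ranga Rao (1976), and for non-stationary phase see Hörmander (1983, Section 7.7). The closest recent work is by Das (2026) and Jirak and Peer (2027), on componentwise self-normalized sums. They count a squared observation as two linear factors, as we do, and Das obtains fourth-order coverage for cubes.

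Section 2 treats a mean vector, Section 3 treats smooth functions of it, and Section 4 concludes. The proof of the main theorem is contained in Sections A.1 and A.2 of the appendix. Sections A.3 and A.4 supply closed forms and the extension.

## 2 Bootstrap Confidence Regions for a Mean Vector

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^p$, with mean $\theta$ and positive definite covariance matrix $\Sigma$. Write $\bar X$ and $\hat\Sigma$ for the sample mean and the sample covariance matrix with divisor $n$. Fix $0<\alpha<1$, put $c=\chi^2_{p,\alpha}$, and let $g$ be the $\chi^2_p$ density at $c$. Throughout, $N$ is an independent standard normal vector.

Given a positive semidefinite bandwidth matrix $H$, a smoothed resample consists of $n$ independent copies of $X^*+H^{1/2}N$, where $X^*$ is drawn from the data. Let $\bar X^*$ be its mean, and put
$$\tilde\Sigma=\hat\Sigma+H,\qquad \tilde S^*=\sqrt n\,\tilde\Sigma^{-1/2}(\bar X^*-\bar X).$$
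With $r^2$ the conditional $\alpha$ quantile of $|\tilde S^*|^2$, define
$$\mathcal R(H,\alpha)=\{\vartheta:\ n(\bar X-\vartheta)'\tilde\Sigma^{-1}(\bar X-\vartheta)\le r^2\}.\tag{2.1}$$
The ordinary percentile region is $\mathcal R(0,\alpha)$. If $H$ is symmetric but not positive semidefinite, we keep (2.1) and take $r^2$ from the unsmoothed bootstrap. On samples for which these definitions break down, the region may be chosen arbitrarily.

Put $Y=(X,\operatorname{vech}XX')$. The assumptions are those of GP, whose symbol $Y$ we read as this vector.

1. Cramér's condition holds: $\limsup_{|\tau|\to\infty}|Ee^{i\tau\cdot Y}|<1$.
2. $E|Y|^6<\infty$, that is, $E|X|^{12}<\infty$.

As in GP, $q_1$ and $q_2$ are the numbers for which the $\alpha$ quantiles of
$$n(\bar X-\theta)'\Sigma^{-1}(\bar X-\theta)\quad\text{and}\quad n(\bar X-\theta)'\hat\Sigma^{-1}(\bar X-\theta)$$
are $c+q_1/n+O(n^{-2})$ and $c+q_2/n+O(n^{-2})$. The proof shows that they exist and are smooth functions of the moments of order at most four. Their plug-in estimates are denoted by $\hat q_1$ and $\hat q_2$.

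For computation, put $X^\circ=\Sigma^{-1/2}(X-\theta)$ and
$$\gamma_1=\sum_{i,j,k}(EX_i^\circ X_j^\circ X_k^\circ)^2,\qquad \gamma_2=\big|E(|X^\circ|^2X^\circ)\big|^2,\qquad \kappa=E|X^\circ|^4-p(p+2),$$
where subscripts denote coordinates. With $\gamma=\gamma_1/12+\gamma_2/8$,
$$q_j=\frac{2c}{p}\Big\{e_1+\frac{e_2\,c}{p+2}+\frac{e_3\,c^2}{(p+2)(p+4)}\Big\},\tag{2.2}$$
where the coefficients are as follows.

| | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| $q_1$ | $\gamma-\kappa/8$ | $\kappa/8-2\gamma$ | $\gamma$ |
| $q_2$ | $p(p+2)/4+\kappa/4-\gamma_1/6$ | $p(p+2)/4-\kappa/4+\gamma_1/3$ | $\gamma_1/3+\gamma_2/2$ |

The expansion behind $q_2$ is due to Kano (1995) and Fujikoshi (1997). GP print $\kappa/2$ in place of $\kappa/4$ in its first coefficient. This is a misprint, as the derivation in Section A.3 shows.

**Theorem 2.1.** *Let the symmetric matrix $\hat\Theta$ and the scalar $\hat b$ be fixed functions, possibly constant, of the sample moments of order at most four. Suppose that they are infinitely differentiable near the population moments, where they take the values $\Theta$ and $b$. Under Assumptions 1–2,*
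$$P\{\theta\in\mathcal R(\hat\Theta/n,\ \alpha+\hat b/n)\}=\alpha+\frac bn+\frac gn\Big\{q_1-q_2+\frac cp\operatorname{tr}(\Sigma^{-1}\Theta)\Big\}+O(n^{-2}).\tag{2.3}$$

The choice $\hat\Theta=0$, $\hat b=0$ gives Theorem 2.1 of GP. Their other theorems for a mean vector also follow by substitution.

### 2.1 The Smoothed Bootstrap

Taking $\hat b=0$ and $\hat\Theta=(q_2-q_1)\Sigma/c$ gives the main theorem.

**Theorem 2.2.** *Suppose that Assumptions 1–2 hold and $q_2>q_1$. If $H_n=(nc)^{-1}(q_2-q_1)\Sigma$, then $P\{\theta\in\mathcal R(H_n,\alpha)\}=\alpha+O(n^{-2})$.*

The estimate $\hat\Theta=(\hat q_2-\hat q_1)\hat\Sigma/c$ has the same population value, which gives the next result.

**Theorem 2.3.** *Under Assumptions 1–2, if $\hat H_n=(nc)^{-1}(\hat q_2-\hat q_1)\hat\Sigma$, then $P\{\theta\in\mathcal R(\hat H_n,\alpha)\}=\alpha+O(n^{-2})$.*

The sign condition that GP impose here is needed only to make $\hat H_n$ a genuine bandwidth. Formula (2.3) also shows that a bandwidth $\Theta/n$ is fourth-order accurate exactly when $\operatorname{tr}(\Sigma^{-1}\Theta)=p(q_2-q_1)/c$.

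### 2.2 The Iterated Bootstrap Method

The analytical substitute for the double bootstrap is the case $\hat\Theta=0$, $\hat b=g(\hat q_2-\hat q_1)$.

**Theorem 2.4.** *Under Assumptions 1–2, $P\{\theta\in\mathcal R(0,\ \alpha+g(\hat q_2-\hat q_1)/n)\}=\alpha+O(n^{-2})$.*

## 3 Functions of Mean Vectors

Now let $X$, which may be a transform of the original observation, have mean $\mu$, and let $\theta=A(\mu)\in\mathbb R^d$. Write $J$ and $\hat J$ for the Jacobian matrices of $A$ at $\mu$ and $\bar X$, and put
$$\Omega=J\Sigma J',\qquad \hat\Omega=\hat J\hat\Sigma\hat J',\qquad \tilde\Omega=\hat J\tilde\Sigma\hat J'.$$
Resample as before. Define the region and the constants $q_1,q_2$ as in Section 2, with $A(\bar X)$, $A(\bar X^*)$, $\Omega$, $\hat\Omega$, $\tilde\Omega$ in place of $\bar X$, $\bar X^*$, $\Sigma$, $\hat\Sigma$, $\tilde\Sigma$. The constants $c$ and $g$ now refer to $d$ degrees of freedom.

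**Theorem 3.1.** *Suppose that $A$ is infinitely differentiable near $\mu$, that $J$ has rank $d$, and that Assumption 2 holds. Suppose also that $\hat\Omega$ is a smooth function of the sample mean of a subvector of $Y$ that contains $X$ and satisfies Cramér's condition. Then (2.3) holds with $\operatorname{tr}(\Omega^{-1}J\Theta J')/d$ in place of $\operatorname{tr}(\Sigma^{-1}\Theta)/p$. Hence the conclusions of Theorems 2.2–2.4 hold for $\theta=A(\mu)$.*

The subvector condition follows from Assumption 1. It also permits redundant entries in $Y$, as occur when $\theta$ is a variance. GP state the corresponding results without proof, assuming only that the standardized and studentized estimators have Edgeworth expansions. We use the explicit conditions above and make no claim under that bare hypothesis.

## 4 Discussion

Smoothing and calibration act through a single coefficient in (2.3). Neither requires Cramér's condition for the third and fourth powers of the data, although their averages enter the critical value. Our results concern a fixed distribution and exact bootstrap quantiles. For finite-sample performance we refer to the simulations of GP.

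## Appendix A. Proofs

Throughout, $n$ is large and $\varepsilon=n^{-1/2}$. Symmetric matrices carry the trace inner product. A function is *bounded in $C^\infty$* if it and each of its derivatives are bounded uniformly in $n$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. We write $\preceq$ for the semidefinite order, so that $S'M^{-1}S\le1$ is equivalent to $SS'\preceq M$ when $M$ is positive definite.

### A.1 The ellipsoid lemma

**Lemma A.1.** *Consider $n$ independent copies of a centered vector $(X,V,Z)$ of fixed dimension, whose law may depend on $n$. Here $X\in\mathbb R^p$ has covariance matrix $I$, and $V$ is a symmetric $p\times p$ matrix. Put $W=(V,Z)$, $S=\sqrt n\,\bar X$ and $\beta=E(|X|^6+|W|^3)$. Assume that*

*(i) $E(|X|^4+|W|^2)=O(1)$ and $\beta\le n$;*

*(ii) for a fixed $\eta>0$, $\ |Ee^{i(\tau\cdot X+\sigma\cdot V)}|\le1-\eta\min(|\tau|^2,1)$ for all $|\tau|\le n^2$ and all $\sigma$.*

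*For $w=(v,z)$ let $M(w)=c(I+v)+L(w)/n$, where $L$ is symmetric and bounded in $C^\infty$ on a fixed ball $D$ about zero. Then*
$$P\{SS'\preceq M(\bar W)\}=\alpha+\frac1n\Big\{\frac gp\operatorname{tr}L(0)+\Delta(X,V)\Big\}+O(\beta n^{-2}).\tag{A.1}$$
*Here $\Delta(X,V)$ is a fixed polynomial in the moments of $(X,V)$ of degree at most four, with $V$ counted as quadratic. The error bound is uniform under the stated bounds.*

**Proof.** *Step 1: localization and smoothing.* For each fixed $\epsilon_0>0$,
$$P(|\bar W|>\epsilon_0)=O(\beta n^{-2}).\tag{A.2}$$
Indeed, truncating the $W_i$ at $n$ changes the sample with probability at most $\beta n^{-2}$. The truncated average has mean $O(1/n)$ and fourth central moment $O(\beta n^{-2})$, so Markov's inequality applies.

Shrink $D$ so that $|v|\le1/2$ on it. Then $B=M^{1/2}$ and $B^{-1}$ are bounded in $C^\infty$, and every derivative of $B$ that involves $z$ is $O(1/n)$. Fix a smooth function $0\le\omega\le1$, supported inside $D$ and equal to one near zero. For an event $\mathcal A$, write $Q(\mathcal A)=E\{\omega(\bar W)1_{\mathcal A}\}$.

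Let $\zeta$ be an independent vector with $E|\zeta|<\infty$ whose characteristic function $\psi$ vanishes for $|t|>\delta$. The normalized autocorrelation of a smooth bump is such a $\psi$. The constant $\delta\le1$ is fixed in Step 3. Put
$$R=|B(\bar W)^{-1}S|,\qquad R_\zeta=|B(\bar W)^{-1}(S+\zeta/n^2)|.$$
By (A.2), the probability in (A.1) equals $Q(R\le1)+O(\beta n^{-2})$. We first compute $Q(R_\zeta\le r)$, uniformly for $1/2\le r\le3/2$.

*Step 2: inversion.* Let $F$ be the Fourier transform of $f(u,w)=\omega(w)1\{|B(w)^{-1}u|\le r\}$, normalized so that the inversion formula carries no constant. A change of variable gives
$$F(t,s)=\text{const}\int_{|u|\le r}\int\omega(w)\det B(w)\,e^{-i\{t\cdot B(w)u+s\cdot w\}}\,dw\,du .$$
Thus $F$ is bounded. Write $s=(s_v,s_z)$. There is a constant $K$, independent of $\delta$, such that for every $m$
$$|F|\le C_m(1+|s|)^{-m}\ \text{ if }|s|\ge K|t|,\qquad |F|\le C_m(1+|s_z|)^{-m}\ \text{ if }|s_z|\ge K|t|/n.\tag{A.3}$$
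To see this, let $s_j$ be a coordinate of largest modulus of $s$ in the first case, and of $s_z$ in the second. For large $K$, the derivative of the phase in $w_j$ has modulus at least $|s_j|/2$, and its higher derivatives in $w_j$ are $O(|s_j|)$. Integrating by parts $m$ times in $w_j$ gives (A.3).

It follows that $F(t,s)\psi(t/n^2)$ is integrable. It is the transform of the continuous function $Ef(u+\zeta/n^2,w)$. Inverting at $(S,\bar W)$ and taking expectations,
$$Q(R_\zeta\le r)=\iint F(t,s)\,\psi(t/n^2)\,\varphi(t,s)^n\,dt\,ds,\qquad \varphi(t,s)=Ee^{i(\varepsilon t\cdot X+\varepsilon^2s\cdot W)}.\tag{A.4}$$

*Step 3: high frequencies.* Only $|t|\le\delta n^2$ contributes to (A.4). Put $\lambda=n^{1/20}$. By (A.3), the integral over $|s|>\lambda+K|t|$ is negligible. The remaining set has volume polynomial in $n$, so by (A.3) we may also discard $|s_z|>\lambda+K|t|/n$.

On what is left, suppose that $|t|>\lambda$. Deleting $Z$ from the exponent changes $\varphi$ by at most $|s_z|E|Z|/n$. Hence, by (ii),
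$$n(1-|\varphi|)\ge\eta\min(|t|^2,n)-(\lambda+K|t|/n)E|Z|.$$
Here $\min(|t|^2,n)$ is at least $\lambda^2$ and at least $|t|/(\delta n)$. Fix $\delta$ so that $\delta KE|Z|\le\eta/4$. The right side is then at least $\eta\lambda^2/2$, so $\varphi^n$ is negligible. Only the set $|t|\le\lambda$, $|s|\le\lambda+K|t|$ remains.

*Step 4: low frequencies.* On this set $\rho=1+|t|+|s|$ is $O(\lambda)$. Put $\xi_1=t\cdot X$ and $\xi_2=s\cdot W$. The function $e^{i(\varepsilon\xi_1+\varepsilon^2\xi_2)}$ differs from its Taylor polynomial of degree five in $\varepsilon$ by $O(|\varepsilon\xi_1|^6+|\varepsilon^2\xi_2|^3)$. With $\ell=(\beta/n^2)^{1/4}$, this gives
$$n(\varphi-1)=-|t|^2/2+\varepsilon m_1+\varepsilon^2m_2+\varepsilon^3m_3+O(\ell^4\rho^6),$$
where the $m_j$ are polynomials in $(t,s)$, and $\varepsilon^jm_j=O(\ell^j\rho^{j+2})$ by Hölder's inequality. Since $\ell\rho^3\to0$ and $1/n\le\ell^2$, we may take the logarithm of $\varphi$, multiply by $n$ and exponentiate:
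$$\varphi^n=e^{-|t|^2/2}\Big\{\sum_{j=0}^3\varepsilon^j\pi_j(it,is)+O(\beta n^{-2}\rho^{12})\Big\}.\tag{A.5}$$
Here $\pi_0=1$, the polynomials $\varepsilon^j\pi_j$ have bounded coefficients, and
$$\pi_2(t,s)=E\Big(\frac{\xi_1^4}{24}+\frac{\xi_1^2\xi_2}2+\frac{\xi_2^2}2\Big)-\frac{(E\xi_1^2)^2}8+\frac12\Big\{E\Big(\frac{\xi_1^3}6+\xi_1\xi_2\Big)\Big\}^2.\tag{A.6}$$
The substitution $(\varepsilon,t)\mapsto(-\varepsilon,-t)$ leaves $\varphi$ unchanged, so $\pi_1$ and $\pi_3$ are odd in $t$.

By (A.3), $\iint|F|e^{-|t|^2/2}\rho^m\,dt\,ds=O(1)$ for every $m$. Also $\psi(t/n^2)=1+O(|t|/n^2)$. At a cost of $O(\beta n^{-2})$, we may therefore drop $\psi$ and the remainder in (A.5), and extend the integral to all $(t,s)$.

Now $Fe^{-|t|^2/2}$ is the transform of $\omega(w)G_r(a,w)$, where
$$G_r(a,w)=P\{|B(w)^{-1}(N+a)|\le r\}.$$
The $j$th term thus integrates to $\varepsilon^j\pi_j(\partial_a,\partial_w)G_r(0,0)$. This vanishes for odd $j$, because $G_r$ is even in $a$. Hence
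$$Q(R_\zeta\le r)=\{1+n^{-1}\pi_2(\partial_a,\partial_w)\}G_r(0,0)+O(\beta n^{-2}).\tag{A.7}$$

*Step 5: conclusion.* The main term of (A.7) is Lipschitz in $r$, uniformly in $n$, and $|R-R_\zeta|\le C|\zeta|/n^2$ on the support of $Q$. Choose $k$ with $P(|\zeta|\le k)\ge1/2$. Since $\zeta$ is independent of the data, for $0\le x\le1/4$,
$$\tfrac12Q(|R-1|\le x)\le Q(|R_\zeta-1|\le x+Ck/n^2)=O(x+\beta n^{-2}).$$
The bound on $Q(|R-1|\le x)$ is trivial for larger $x$. Conditioning on $\zeta$, we obtain
$$|Q(R\le1)-Q(R_\zeta\le1)|\le Q(|R-1|\le C|\zeta|/n^2)=O(\beta n^{-2}).$$

Finally, $G_1(a,w)=\Gamma(a,M(w))$ for the smooth function $\Gamma(a,M)=P\{(N+a)'M^{-1}(N+a)\le1\}$. By rotation invariance, the differential of $\Gamma(0,\cdot)$ at $cI$ is a multiple of the trace. Scalar matrices show that the multiple is $g/p$. Thus
$$G_1(0,0)=\alpha+g\operatorname{tr}L(0)/(np)+O(n^{-2}).$$
In the term of (A.7) that carries the factor $n^{-1}$, we may replace $M(w)$ by $c(I+v)$. This proves (A.1) with
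$$\Delta(X,V)=\pi_2(\partial_a,\partial_w)\,\Gamma(a,c(I+v))\big|_{a=0,\,w=0}.$$
The derivatives in $z$ vanish, so no moment involving $Z$ appears. ∎

### A.2 Proof of Theorems 2.1–2.4

It suffices to prove (2.3). By affine equivariance, assume that $\theta=0$ and $\Sigma=I$. Put
$$V=XX'-I,\qquad T=\min(|X|^6/n,\ |X|^4).$$
Let $Z$ consist of $T$ and the monomials in $X$ of degrees one to four, all centered. Assumption 2 gives $\beta=O(1)$, and hence (i). Under Assumption 1, $Y$ has a nonsingular covariance matrix, and the modulus of its characteristic function is bounded away from one outside every neighborhood of zero. This gives (ii).

*The sample.* Let $\hat y=y(\bar Z)$, with $y(\cdot)$ bounded in $C^\infty$ near zero, and put $x=c+\hat y/n$. We have $\hat\Sigma=I+\bar V-SS'/n$. So, for small $\bar W$, the inequality $S'(\hat\Sigma+\hat\Theta/n)^{-1}S\le x$ is equivalent to
$$SS'\preceq\frac{x}{1+x/n}\Big(I+\bar V+\frac{\hat\Theta}n\Big)=c(I+\bar V)+\frac1n\cdot\frac{(\hat y-cx)(I+\bar V)+x\hat\Theta}{1+x/n}.$$
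Apply Lemma A.1 with $L(0)=\{y(0)-c^2\}I+c\Theta+O(1/n)$, and set $q_2=c^2-\Delta(X,V)/g$. Together with (A.2), this gives
$$P\Big\{S'\Big(\hat\Sigma+\frac{\hat\Theta}n\Big)^{-1}S\le c+\frac{\hat y}n\Big\}=\alpha+\frac gn\Big\{y(0)+\frac cp\operatorname{tr}\Theta-q_2\Big\}+O(n^{-2}).\tag{A.8}$$
Applied with $V$ and $Z$ replaced by zero, and with $q_1=-\Delta(X,0)/g$, the lemma gives, uniformly for bounded $y$,
$$P(|S|^2\le c+y/n)=\alpha+g(y-q_1)/n+O(n^{-2}E|X|^6).\tag{A.9}$$
Take $\hat\Theta=0$ and constant $y=q_j\pm C/n$ in these formulas, with $C$ large. This shows that $q_1$ and $q_2$ are the quantile coefficients of Section 2.

*The resample.* Fix a small $\epsilon_0$. Let $\mathcal E$ be the event that $|\bar W|\le\epsilon_0$ and that the empirical characteristic function of $X$ is within $n^{-1/4}$ of the true one on $|\tau|\le2n^2$. When $|\bar W|\le\epsilon_0$, both functions have bounded Lipschitz constants. Hoeffding's inequality on a grid of mesh $1/n$, together with (A.2), therefore gives $P(\mathcal E^c)=O(n^{-2})$.

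Condition on a sample in $\mathcal E$, and put $m_6=n^{-1}\sum|X_i|^6$, which is bounded away from zero. Since $\max|X_i|^4\le\sum|X_i|^4=O(n)$, we have $m_6=O(\sqrt n)$ and $m_6/n=\bar T$.

Let $H$ be the bandwidth used in resampling, so that $0\preceq H=O(1/n)$. Then $\tilde S^*$ is the normalized sum of $n$ copies of
$$\tilde X=(\hat\Sigma+H)^{-1/2}(X^*-\bar X+H^{1/2}N).$$
This vector has mean zero, covariance matrix $I$, bounded fourth moment and sixth moment $O(m_6)$, so (i) holds. Condition (ii) holds on a fixed neighborhood of zero by Taylor's formula. It holds for the remaining $|\tau|\le n^2$ by the definition of $\mathcal E$, since adding normal noise cannot increase the modulus of a characteristic function.

Because $N$ is symmetric, the third and fourth moments of $\tilde X$ differ by $O(1/n)$ from their values at $H=0$. Hence (A.9), applied to $\tilde X$, reads
$$P^*(|\tilde S^*|^2\le c+y/n)=\alpha+g(y-\hat q_1)/n+O(\bar T/n),$$
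uniformly on $\mathcal E$ and for bounded $y$. For a large constant $C$, the quantile $r^2$ of level $\alpha+\hat b/n$ therefore satisfies
$$c+\hat y_-/n\le r^2\le c+\hat y_+/n,\qquad \hat y_\pm=\hat q_1+\hat b/g\pm C\bar T.$$

Both $\hat y_+$ and $\hat y_-$ are functions of $\bar Z$ that are bounded in $C^\infty$ near zero. Since $ET=O(1/n)$, their values at zero are $q_1+b/g+O(1/n)$. So (A.8) bounds the coverage probability from above and below by the right side of (2.3). ∎

### A.3 Derivation of (2.2)

In this subsection $z=(1+2\nu)^{-1}$ and $y=z-1$ are scalars, and $m_4=E|X|^4$. The Laplace–Stieltjes transform in $c$ of $\Gamma(a,c(I+v))$, at $\nu>0$, is the Gaussian integral
$$z^{p/2}\Big\{\frac{\det(I+v)}{\det(I+zv)}\Big\}^{1/2}\exp\Big\{\frac y2\,a'(I+zv)^{-1}a\Big\}.$$
To second order in $v$, this equals
$$z^{p/2}\exp\Big\{\frac y2\big(|a|^2-\operatorname{tr}v-z\,a'va+z^2a'v^2a\big)+\frac{y(z+1)}4\operatorname{tr}v^2\Big\}.$$
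Apply (A.6) at $a=0$, $v=0$, with $\xi_1=X\cdot\partial_a$ and $\xi_2=V\cdot\partial_v$. Omitting the factor $z^{p/2}$, we find:

| Term | Value |
|---|---|
| $E\xi_1^4/24-(E\xi_1^2)^2/8$ | $y^2\kappa/8$ |
| $(E\xi_1^3)^2/72$ | $y^3\gamma$ |
| $E(\xi_1^2\xi_2+\xi_2^2)/2$ | $-y^2(m_4-p^2)/8-y^2(m_4-p)/4$ |
| $E\xi_1^3\,E(\xi_1\xi_2)/6$ | $-y^3\gamma_2/4-y^2z(\gamma_1+\gamma_2)/2$ |
| $\{E(\xi_1\xi_2)\}^2/2$ | $y^3\gamma_2/8+y^2(z+1)\gamma_1/4+y^2z\gamma_2/2+yz^2(\gamma_1+\gamma_2)/2$ |

The first two rows give the transform of $\Delta(X,0)$. All five give that of $\Delta(X,V)$, and their sum is
$$y\{-ym_4/4+(2z^2+2z-1)\gamma_1/6+z^2\gamma_2/2\}.$$
The term $yz^{p/2+j}$ is the transform of the difference of the $\chi^2_{p+2j+2}$ and $\chi^2_{p+2j}$ distribution functions. That difference equals $-2gc^{j+1}/\{p(p+2)\cdots(p+2j)\}$. Substitution in $q_1=-\Delta(X,0)/g$ and $q_2=c^2-\Delta(X,V)/g$ yields (2.2). ∎

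### A.4 Functions of mean vectors

We use the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8). For independent copies $U_i$ of a centered real variable $U$ with unit variance, and $x>0$, it states that
$$P\Big(\Big|\sum U_i\Big|>x\Big)\le Cnx^{-6}EU^6+2e^{-x^2/(Cn)}.$$

**Lemma A.2.** *In Lemma A.1, let $V$ be any vector of fixed dimension. Replace $S$ by $\sqrt nA(\bar X)\in\mathbb R^d$, and $M(\bar W)$ by the symmetric matrix $c\,\Omega(\bar X,\bar V)+L(\bar W)/n$. Assume that $A$ and $\Omega$ are smooth near zero, with $A(0)=0$ and $\Omega(0,0)=I$, and that the Jacobian $J$ of $A$ at zero satisfies $JJ'=I$. Then (A.1) holds with $d$ in place of $p$, and $\Delta$ again involves neither $L$ nor $Z$. If $A$ and $\Omega$ depend smoothly on a parameter, so do the coefficients of $\Delta$, and the error bound is locally uniform.*

**Proof.** We treat the nonlinear part of $A$ as a shift of the ellipsoid. The function
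$$h(y)=\sqrt n\{A(n^{-1/4}y)-n^{-1/4}Jy\}$$
is bounded in $C^\infty$ on $|y|\le1$. At $u=\sqrt nJ\bar X$ and $y=n^{1/4}\bar X$ we have $S=u+h(y)$. By the Fuk–Nagaev inequality, (A.2) also holds for $n^{1/4}\bar X$. We may therefore adjoin $y$ to the variables cut off by $\omega$, and take
$$f(u,y,w)=\omega(y,w)\,1\{|B^{-1}(u+h(y))|\le r\},\qquad B^2=c\,\Omega(n^{-1/4}y,v)+L(w)/n.$$
The noise is added to $u$, and now $s=(s_y,s_v,s_z)$. The phase in Step 2 gains the term $-t\cdot h(y)$, which does not involve $z$, so (A.3) still holds.

In (A.4), $\varphi$ is now evaluated at $(t^\sharp,s_v,s_z)$, where $t^\sharp=J't+n^{-1/4}s_y$. On $|s|\le\lambda+K|t|$ we have $|t^\sharp|=|t|+o(1+|t|)$. Hence Step 3, with a smaller $\delta$, and (A.5) apply with $t^\sharp$ in place of $t$. Splitting the integral at $|s|=K|t|$ gives $\iint|F|e^{-|t^\sharp|^2/2}\rho^m=O(1)$. Thus
$$Q(R_\zeta\le r)=\sum_{j=0}^3\varepsilon^j\pi_j(\partial_a,\partial_w)\,Ef\big(J(N+a),\,n^{-1/4}(N+a),\,w\big)\Big|_{a=0,\,w=0}+O(\beta n^{-2}).\tag{A.10}$$
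To justify the Gaussian inversion used here, add noise to $u$ and let it tend to zero. The discontinuities of $f$ have probability zero, by the change of variables that follows.

For small $v$ and a small symmetric matrix $\Lambda$, put $\Phi_1(x)=\{c\,\Omega(x,v)+\Lambda\}^{-1/2}A(x)$. Complete it by $p-d$ fixed linear forms to a diffeomorphism $\Phi$ near zero. Let $\omega_1$ be a fixed smooth cutoff, supported there and equal to one near zero. With $\phi$ the standard normal density, define
$$G(\varepsilon,r,a,v,\Lambda)=\int\omega_1(\varepsilon x)\,\phi(x-a)\,1\{|\Phi_1(\varepsilon x)/\varepsilon|\le r\}\,dx.$$
As in Bhattacharya and Ghosh (1978), take $\Phi(\varepsilon x)/\varepsilon$ as the variable of integration. The domain becomes a cylinder of radius $r$. The integrand becomes smooth, also at $\varepsilon=0$, and each of its derivatives has Gaussian decay. So $G$ is smooth in all its arguments and in any parameter.

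The same substitution shows that, for $w$ near zero, the expectation in (A.10) and its derivatives differ negligibly from those of $G(\varepsilon,r,a,v,\varepsilon^2L(w))$. Indeed, the two cutoffs differ only where $|x|$ is at least of order $n^{1/4}$.

Replacing $x$ by $-x$ shows that $G$ is invariant under $(\varepsilon,a)\mapsto(-\varepsilon,-a)$. With $L$ and the $\pi_j$ held fixed, the sum in (A.10), written in terms of $G$, is therefore even in $\varepsilon$. It is also uniformly Lipschitz in $r$. At $r=1$, Taylor's formula gives
$$\alpha+\varepsilon^2\{g\operatorname{tr}L(0)/d+\Delta\}+O(\beta\varepsilon^4),\qquad \Delta=\big(\tfrac12\partial_\varepsilon^2+\pi_1\partial_\varepsilon+\pi_2\big)G(0,1,0,0,0),$$
where $\pi_j$ stands for $\pi_j(\partial_a,\partial_w)$. The noise is removed as in Step 5. ∎

**Proof of Theorem 3.1.** Normalize so that $\mu=0$, $\theta=0$, $\Sigma=I$ and $\Omega=I$. Let $V$ consist of the centered entries of the given subvector other than $X$, and keep $Z$ as in Section A.2. Then $\hat\Omega=\Omega(\bar X,\bar V)$ for a smooth function $\Omega(\cdot,\cdot)$.

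For the sample, apply Lemma A.2 with
$$L=\hat y\,\hat\Omega+(c+\hat y/n)\hat J\hat\Theta\hat J'.$$
This gives the analogue of (A.8), with $q_2=-\Delta/g$ and with $\operatorname{tr}(J\Theta J')/d$ in place of $\operatorname{tr}\Theta/p$. Taking $V=Z=0$ and $\Omega(\cdot,\cdot)\equiv I$ gives the analogue of (A.9).

For the resample, apply the latter formula to $\tilde X$ and the function
$$x\mapsto\tilde\Omega^{-1/2}\{A(\bar X+\tilde\Sigma^{1/2}x)-A(\bar X)\}.$$
Its Jacobian at zero has orthonormal rows, and it depends smoothly on $(\bar X,\tilde\Sigma)$. Setting $H=0$ therefore changes $\Delta$ by only $O(1/n)$. The bounds on $r^2$ in Section A.2 follow as before, and they give the result. ∎
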